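# Optimal Eigen-Spike Alignment for Task-Independent Kernels on XOR Data: Removing the BBP Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier eigenvectors of the conjugate kernel (CK) can make a nonlinear classification task linearly accessible. For the XOR Gaussian mixture and Gaussian weights, Cranston, Wang, Kemp and Mahoney showed that this happens above a BBP threshold. We determine how far their result can be improved by features chosen without knowledge of the task.

Let the width $N$ be proportional to the sample size $n$, let $r^2$ be the signal-to-noise ratio (SNR) in dimension $d$, and put $s=\lim Nr^4/(2d^2)$. For every feature map satisfying moment and concentration conditions, the label alignment of the outliers above the bulk is at most the *least concave majorant* of the BBP curve, evaluated at $s$. This bound is sharp for every $s$ when $n\ll d^2$. It is matched by a projected CK whose neurons each read two input coordinates. The same weights give label-aligned top eigenvectors for every $s>0$, also when $n\asymp d^2$. Thus the known scaling exponents cannot be improved, but the thresholds can be removed entirely.

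## 1 Introduction

Random matrix theory describes when structure in data becomes visible in the spectrum of a neural network kernel. The usual answer is a BBP transition [BBP05]. Below a critical signal strength no informative eigenvalue leaves the bulk. Above it, an outlier appears and its eigenvector correlates with the signal.

Cranston, Wang, Kemp and Mahoney [CWKM26] established this picture for the XOR mixture, whose labels are invisible to linear statistics. With Gaussian weights and $N\asymp n$, they find no label alignment when $n\asymp d$ and $r$ is fixed. They find BBP transitions when $n\asymp d$ and $r\asymp n^{1/4}$, and when $n\asymp d^2$ and $r$ is fixed. They also obtain alignment from pretrained weights, which contain a signal direction. These results concern particular weights in a one-layer network, and they raise a question about all the other choices:

> *Given the width, the sample size and the SNR, how well can the outliers of a kernel align with the XOR labels if its features know nothing about the task?*

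### 1.1 Our Approach

Let $N/n\to c$. In a white spiked model, a spike of strength $\ell$ gives the squared overlap

$$
\mathsf B_c(\ell)=\frac{\ell^2-c}{\ell(1+\ell)}\,\mathbf 1\{\ell>\sqrt c\}.
$$

For an activation with no linear part, the alignment in [CWKM26, Theorem 5] is $\mathsf B_c(a_2^2s)$, where $a_2$ is the normalized second Hermite coefficient and $a_2^2\le1$. This suggests that $\mathsf B_c(s)$ might be optimal.

It is not. Features can add within-class variance in exactly the direction that carries the label. This raises the spike from $s$ to any $\ell>s$, but dilutes the label, and the alignment becomes $(s/\ell)\mathsf B_c(\ell)$. We prove that the best such trade is the best that can be done:

$$
\mathsf F_c(s):=s\sup_{\ell>s}\frac{\mathsf B_c(\ell)}{\ell}
=\begin{cases}s\,\mathsf B_c(\ell_*)/\ell_*,& s\le\ell_*,\\ \mathsf B_c(s),& s\ge \ell_*.\end{cases}
\tag{1}
$$

Here $\ell_*>\sqrt c$ is the positive root of $\ell^3=3c\ell+2c$. Indeed, on $(\sqrt c,\infty)$ the derivative of $\mathsf B_c(\ell)/\ell$ has the sign of $2c+3c\ell-\ell^3$. Since $\mathsf B_c$ is concave there, $\mathsf F_c$ is its least concave majorant.

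### 1.2 Our Contributions

1. **A bound over feature maps.** No admissible task-independent map has alignment larger than $\mathsf F_c(s)$ above the bulk (Theorem 4). We assume no architecture, smoothness or rotational symmetry.
2. **Removal of the threshold.** For any activation with a quadratic component, explicit two-sparse weights give label-aligned top eigenvectors at every $s>0$ (Theorem 5 and Corollary 6).
3. **The exact optimum.** When $n\ll d^2$, the two results match (Corollary 6).

| Signal | BBP curve | Optimum for $n\ll d^2$ |
|---|---|---|
| $s=0$ | $0$ | $0$ |
| $0<s\le\sqrt c$ | $0$ | positive, linear in $s$ |
| $\sqrt c<s<\ell_*$ | positive | strictly larger, linear in $s$ |
| $s\ge\ell_*$ | $\mathsf B_c(s)$ | $\mathsf B_c(s)$ |

## 2 Additional Literature Review

**Gaussian mixtures and XOR.** The closest work is [CWKM26]. The scale $r\asymp\sqrt d/\min(N,n)^{1/4}$ was identified earlier for supervised random features, by a nonrigorous calculation [RGKZ21]. Exact population risks of random features on a mixture with two covariances appear in [GMMM19].

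**Lower bounds for fixed features.** Dimension arguments based on Bessel's inequality apply to arbitrary features [Bar93, KMS20, Hsu25]. They work in one Hilbert space and give bounds linear in the width. Here the input law changes with the task, and we need the sharp nonlinear bound $s/(1+s)$ on explained variance (Proposition 7). An approximation bound alone also does not determine what the sample outliers contain.

**Spikes and deterministic equivalents.** Overlaps in spiked models are computed in [BGN12] and, for CKs, in [WWF24]. Optimal preprocessing for spectral methods in single-index models is studied in [MM19]. Our concentration condition follows [BZ08]; local laws under stronger conditions appear in [FMPW26, MaM26]. Proposition 8 is a version of the known deterministic equivalent for ridge regression (see [MS24]). We prove it in order to allow weak concentration and diverging population spikes.

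## 3 Notations and Preliminaries

**XOR data.** Let $U=(u_+,u_-)$ be a uniformly random orthonormal pair in $\mathbb R^d$. Given $U$, the samples $(x_i,y_i)$ are independent with law $\mathbb P_U$:

$$
x=\varepsilon r u_y+g,\qquad y,\varepsilon\sim{\rm Unif}\{\pm1\},\quad g\sim\mathcal N(0,I_d),
$$

where $y,\varepsilon,g$ are independent and $r>0$. This is the model of [CWKM26] with inputs multiplied by $\sqrt d$. Gaussian weights do not distinguish a fixed $U$ from a random one. Put $\varrho=r/\sqrt d$ and $\mathbb P_0=\mathcal N(0,(1+\varrho^2)I_d)$.

**Kernels and alignment.** A feature map is a measurable $f:\mathbb R^d\to\mathbb R^N$. It may depend on $n,d,r$, but not on $U$ or the samples. Random maps are treated by conditioning. Set

$$
K=\Big(\tfrac1n f(x_i)\cdot f(x_j)\Big)_{i,j\le n},\qquad
\Sigma_U=\mathbb E_U ff^\top,\qquad \Sigma_0=\mathbb E_0ff^\top .
$$

With $\mathbf y=(y_i)$, the alignment of the eigenvalues in a set $\mathcal I$ is $\mathcal A(\mathcal I)=|\mathbf 1_{\mathcal I}(K)\mathbf y|^2/n$. We write ESD for empirical spectral distribution.

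**Assumption 1 (Linear width).** As $n\to\infty$, we have $N/n\to c\in(0,\infty)$ and $N\varrho^4/2\to s\in[0,\infty)$.

In the notation of [CWKM26], $c=1/\phi$. Their finite-SNR, large-SNR and quadratic regimes have $s=0$, $s=r_0^4\psi^2/(2\phi)$ and $s=\gamma r^4/(4\phi)$, respectively.

**Assumption 2 (Admissible features).** There are a constant $C$ and sets $\mathcal U_n$ of probability tending to one such that, uniformly over $U\in\mathcal U_n$:

- **(a) Scale.** $\mathbb E_0|f|^4\le CN^2$, $\operatorname{tr}\Sigma_U\le CN$ and $\|\Sigma_U\|=o(N)$. The ESD of $\Sigma_0$ converges to a compactly supported law $H$.
- **(b) Quadratic forms.** $\sup_{\|M\|\le1}\mathbb E_U|f^\top Mf-\operatorname{tr}M\Sigma_U|=o(N)$.
- **(c) Linear forms.** For every $w\in\mathbb R^N$,
$$
\big(\mathbb E_U(w\cdot f)^4\big)^{1/2}+w^\top\Sigma_0w\le C\,w^\top(I+\Sigma_U)w .
$$

**Proposition 3 (Examples).** *Under Assumption 1, the following maps are admissible along any subsequence on which the ESD of $\Sigma_0$ converges.*

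1. *If $N\asymp d$: every $O(1)$-Lipschitz map with $|\mathbb E_0f|=O(1)$. This includes centered networks of fixed depth with Lipschitz activations and weight matrices of bounded norm.*
2. *If $N\asymp d$ or $N\asymp d^2$: the maps $\sigma(Wx/\sqrt d)$ of [CWKM26], with probability tending to one. Here $W$ is standard Gaussian, and $\sigma$ is centered with three bounded derivatives.*

**Deformed Marchenko–Pastur law.** Let $\mu$ be the law whose Stieltjes transform $m=m(z)$ solves

$$
z=-\frac1m+c\int\frac{v}{1+vm}\,H(dv),
\tag{2}
$$

and put $\lambda_+=\max\operatorname{supp}\mu$.

## 4 Main Results

### 4.1 Arbitrary Task-Independent Features

**Theorem 4.** *Under Assumptions 1 and 2, the following hold.*

1. **(Bulk.)** *The ESD of $K$ converges to $\mu$ in probability.*
2. **(Outliers above the bulk.)** *For every $\epsilon>0$,*
$$
\limsup\ \mathbb E\,\mathcal A([\lambda_++\epsilon,\infty))\le\mathsf F_c(s).
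$$
3. **(All outliers.)** *For every closed set $\mathcal I$ disjoint from $\operatorname{supp}\mu$, we have $\limsup\mathbb E\,\mathcal A(\mathcal I)\le s/(1+s)$.*

The bounds apply to the whole outlier eigenspace, even when the number or size of the outliers diverges. Taking $s=0$ shows that both scalings in [CWKM26] are necessary for admissible maps of linear width: $r\gtrsim n^{1/4}$ when $n\asymp d$, and $n\gtrsim d^2$ when $r$ is fixed.

### 4.2 Two-Sparse Weights

Let $\sigma$ be locally Lipschitz with $|\sigma'(u)|\le C(1+|u|)$. Expand $\sigma=\sum_ka_kh_k$ in orthonormal Hermite polynomials and assume $a_2\ne0$. This covers ReLU, $h_2$, and every activation of [CWKM26] with $c_\sigma\ne0$. Define

$$
V=\sum_{k\ge2}(1-2^{1-k})a_k^2,\qquad
\kappa=\frac{a_2^2}{2V},\qquad
\kappa'=\frac1V\sum_{k\ge2}k2^{-k}a_k^2 .
$$

Both $\kappa$ and $\kappa'$ lie in $(0,1]$, and both equal $1$ for $\sigma=h_2$.

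Assume $s>0$. Fix an integer $J\ge1$ and numbers $\alpha,\beta>0$ with

$$
s':=J\alpha\beta/2\le s,\qquad J(\alpha+\beta)<\liminf r^2 .
\tag{3}
$$

Choose disjoint sets of coordinates $A_1,B_1,\dots,A_J,B_J$ with

$$
|A_j|=\lfloor\alpha\sqrt{N/(2s)}\rfloor,\qquad |B_j|=\lfloor\beta\sqrt{N/(2s)}\rfloor .
$$

They fit into $[d]$ by (3), since $\sqrt{N/(2s)}\sim d/r^2$. Define

$$
f(x)=V^{-1/2}\,\Pi\Big(\sigma\big(\tfrac{x_a+x_b}{\sqrt2}\big)\Big)_{(a,b)\in\bigcup_jA_j\times B_j},
\tag{4}
$$

where $\Pi$ is the orthogonal projection that centers the rows and columns of each block. There are at most $N$ neurons, and we pad with zeros. The projection is fixed in advance and removes $O(\sqrt N)$ dimensions.

**Theorem 5.** *Under Assumption 1 and (3), the map (4) is admissible. Put*

$$
c'=cs'/s,\qquad \ell=\kappa s'+\kappa'(\alpha+\beta)/2 .
$$

*If $\ell>\sqrt{c'}$, the following hold in probability.*

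1. **(Two top outliers.)** *The two largest eigenvalues of $K$ converge to $(1+\ell)(1+c'/\ell)$. The third stays below a strictly smaller constant.*
2. **(Label alignment.)** *The projector $\widehat P$ onto the top two eigenvectors satisfies*
$$
\frac1n|\widehat P\mathbf y|^2\longrightarrow\frac{\kappa s'}{\ell}\,\mathsf B_{c'}(\ell)>0 .
$$

For a fixed $U$, the same conclusions hold after composing (4) with a uniformly random rotation.

### 4.3 The Optimal Alignment

**Corollary 6.** *Let Assumption 1 hold with $s>0$.*

1. **(Exact optimum.)** *Suppose $n\ll d^2$, equivalently $r\to\infty$. The supremum of $\limsup\mathbb E\,\mathcal A([\lambda_++\epsilon,\infty))$ over admissible maps and $\epsilon>0$ equals $\mathsf F_c(s)$. It is attained if $s<\ell_*$. With a prescribed activation, the maps (4) come arbitrarily close to $\mathsf F_c(\kappa s)>0$.*
2. **(No threshold at finite SNR.)** *Suppose $r$ is fixed, so that $n\asymp d^2$. For all $r,s,c>0$ and every activation as above, some map (4) has a label-aligned top eigenspace of dimension two.*

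**Proof.** For (1), take $J\alpha\beta=2s$. Then $(\alpha+\beta)/2$ ranges over $[\sqrt{2s/J},\infty)$. As $J$ varies, $\ell$ takes every value larger than $\kappa s$. Apply Theorem 5, and for optimality take $\sigma=h_2$ and apply Theorem 4.

For (2), take $J=1$, $\beta=r^2/2$ and $\alpha$ small. Then $\ell\ge\kappa'r^2/4$, whereas $c'\to0$ as $\alpha\to0$. ∎

## 5 Proof Strategy for Main Results

We study eigenvectors through ridge regression. For a function $\eta=\eta(y)$ with $|\eta|\le1$, put $\nu=\mathbb E_U[\eta f]$ and

$$
\mathcal R_U(\eta;\tau)=\min_w\big\{\mathbb E_U(\eta-w\cdot f)^2+\tau|w|^2\big\}
=\mathbb E\eta^2-\nu^\top(\Sigma_U+\tau)^{-1}\nu .
$$

**Proposition 7 (Sharp ridge bound).** *Under Assumptions 1 and 2, for every $\tau>0$,*

$$
\liminf\ \mathbb E\,\mathcal R_U(y;\tau)\ge\frac1{1+q(\tau)},\qquad q(\tau):=s\int\frac{v}{v+\tau}\,H(dv).
$$

**Proposition 8 (Population to sample).** *Under Assumptions 1 and 2, fix a sequence $U\in\mathcal U_n$ for which the ESD of $\Sigma_U$ tends to $H$. Then the ESD of $K$ tends to $\mu$ in probability. Moreover, for $t>0$, $m=m(-t)$ and $\boldsymbol\eta=(\eta(y_i))$,*

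$$
\tfrac1n\boldsymbol\eta^\top(K+t)^{-1}\boldsymbol\eta-m\,\mathcal R_U(\eta;1/m)\xrightarrow{\ \mathbb P\ }0 .
$$

Proposition 7 is the main step. We prove it with a dual certificate that is quadratic in the noise $g$. Its limits $\tau\to0$ and $\tau\to\infty$ bound the mass away from zero and the mean of the population spectral measure of $y$. Proposition 8 says what fraction of that mass reaches the sample outliers. Jensen's inequality then gives (1).

## 6 A Worked Example

For $N=n$ we have $\ell_*=2$, and

$$
\mathsf B_1(s)=(1-1/s)_+,\qquad
\mathsf F_1(s)=\begin{cases}s/4,&s\le2,\\1-1/s,&s\ge2.\end{cases}
$$

Take $s=1$, exactly at the BBP threshold, and any fixed or growing $r>2$. Choose $\sigma=h_2$, $J=2$ and $\alpha=\beta=1$. The features are then the products $x_ax_b$ in two square blocks, centered by $\Pi$. The bulk edge is $4$ and the top two eigenvalues tend to $9/2$. Their alignment is $1/4$, which no admissible map exceeds.

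## 7 Conclusion

At linear width, $Nr^4/d^2$ decides whether admissible task-independent features can produce label-aligned outliers, and any positive limit suffices. For $n\ll d^2$ the optimal alignment is (1).

Two questions remain. At fixed $r$, condition (3) restricts the available spikes, so our bounds need not match. We also do not know whether the optimal constant changes without Assumption 2.

## Appendix A. Preliminaries

We write $|\cdot|$ for the Euclidean norm of any vector or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the trace norm. We use three standard facts about independent standard Gaussian vectors $g,g'$.

- **(G1)** [Pis86] If $h$ is locally Lipschitz with values in a finite-dimensional normed space, then $\|h(g)-\mathbb Eh\|_{L^p}\le\frac\pi2\|Dh(g)g'\|_{L^p}$. For Euclidean values, this is at most $C_p\big\||\nabla h|\big\|_{L^p}$.
- **(G2)** [Tro15] For symmetric $N\times N$ matrices, $\mathbb E\|\sum_ag_aM_a\|^2\le C\log(2N)\|\sum_aM_a^2\|$.
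- **(G3)** With $\delta_a=g_a-\partial_a$, integration by parts gives $\mathbb E|\sum_a\delta_aX_a|^2\le\mathbb E|X|^2+\mathbb E|\nabla X|^2$.

**Gaussian means.** Generate $U$ by applying Gram–Schmidt to independent standard Gaussian vectors $z_+,z_-$. Then $|z_y-\sqrt d\,u_y|=O_{\mathbb P}(1)$, so $|\varrho z_y-ru_y|=o_{\mathbb P}(1)$. Let $\mathbb P'$ be the model $x=\varepsilon\varrho z_y+g$, given $z_\pm$. Then

$$
\chi^2(\mathbb P'\,\|\,\mathbb P_U)\le\max_y e^{|\varrho z_y-ru_y|^2}-1=o_{\mathbb P}(1).
\tag{5}
$$

Put $\omega=\varrho/\sqrt{1+\varrho^2}$ and $\tilde x=x/\sqrt{1+\varrho^2}$. Note that $N\omega^4\to2s$.

**Lemma 9.** $\|\Sigma_U-\Sigma_0\|_1=o_{\mathbb P}(N)$.

**Proof.** Let $z$ be standard Gaussian and $x=\varrho z+g$, so that $x\sim\mathbb P_0$. Put $\Sigma(z)=\mathbb E[ff^\top\mid z]$ and $M(z)=\operatorname{sign}(\Sigma(z)-\Sigma_0)$. Given $x$, we have $z=\omega\tilde x+\sqrt{1-\omega^2}\,g'$ with $g'$ standard Gaussian. Let $\bar M(\tilde x)=\mathbb E[M(z)\mid x]$. Then

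$$
\mathbb E\|\Sigma(z)-\Sigma_0\|_1=\mathbb E_0 f^\top(\bar M-\mathbb E\bar M)f\le CN\big(\mathbb E\|\bar M-\mathbb E\bar M\|^2\big)^{1/2}.
$$

Integration by parts gives $\partial_a\bar M=\varrho\,\mathbb E_{g'}[g'_aM]$. By Bessel's inequality, $\sum_a|\partial_a\bar M\,e|^2\le\varrho^2$ for every unit vector $e$. Thus (G1) and (G2) bound the display by $CN\varrho\sqrt{\log2N}=o(N)$.

The matrix $\mathbb E'ff^\top$ is the average of the four matrices $\Sigma(\pm z_\pm)$. Assumption 2(a,c) gives $\mathbb E_U|f|^4\le CN^2$. By (5) and Cauchy–Schwarz, $\|\mathbb E'ff^\top-\Sigma_U\|_1=o_{\mathbb P}(N)$. ∎

We may therefore shrink $\mathcal U_n$ so that the ESD of $\Sigma_U$ tends to $H$ uniformly on $\mathcal U_n$.

## Appendix B. Proof of the Sharp Ridge Bound

### B.1 Hermite Expansion

Let $\mathrm{Sym}$ be the space of symmetric $d\times d$ matrices. For standard Gaussian $z$, the matrix $Q(z)=(zz^\top-I)/\sqrt2$ is centered with identity covariance on $\mathrm{Sym}$. Define $\Gamma:\mathrm{Sym}\to\mathbb R^N$ and $T:\mathrm{Sym}\to\mathrm{Sym}$ by

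$$
\Gamma M=\mathbb E_0\big[f(x)\langle M,Q(\tilde x)\rangle\big],\qquad T=\Gamma^*\Gamma(\Gamma^*\Gamma+\tau)^{-1}.
$$

Bessel's inequality gives $\Gamma\Gamma^*\preceq\Sigma_0$. Hence $0\preceq T\preceq I$ and

$$
\operatorname{tr}T\le\operatorname{tr}\Sigma_0(\Sigma_0+\tau)^{-1}\le N.
\tag{6}
$$

Put $\psi=(I+\Sigma_0)^{-1/2}f$ and $\tilde\Gamma=(I+\Sigma_0)^{-1/2}\Gamma$. Then $\mathbb E_0\psi\psi^\top\preceq I$ and $\|\tilde\Gamma\|\le1$. Let $\psi(x)=\sum_k\psi_k(\tilde x)$ be the Hermite expansion. By Mehler's formula,

$$
\Psi(z):=\mathbb E_{\varepsilon,g}\,\psi(\varepsilon\varrho z+g)=\psi_0+\omega^2\tilde\Gamma Q(z)+\Xi(z),\qquad
\Xi:=\sum_{k\ge4\text{ even}}\omega^k\psi_k .
$$

Since $\sum_k\mathbb E|\psi_k|^2\le N$, for each fixed $j\ge0$ we have

$$
\mathbb E|\nabla^j\Xi|^2\le N\sup_{k\ge4}k^j\omega^{2k}=O(1/N).
\tag{7}
$$

### B.2 Removing Overused Input Directions

The quadratic parts of the features may rely heavily on a few input directions, as $(x_1x_b)_b$ relies on $x_1$. We separate these directions first.

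Write $u\odot u'=(uu'^\top+u'u^\top)/2$. Define a positive semidefinite matrix $\Omega$ by

$$
u^\top\Omega u=\sum_b|T(u\odot e_b)|^2 .
$$

Then $\operatorname{tr}\Omega=\operatorname{tr}T^2\le N$. Let $P$ project onto the eigenvalues of $\Omega$ exceeding $N^{3/4}$, so that $\operatorname{rank}P\le N^{1/4}$. Set $\mathcal T(M)=T(P^\perp MP^\perp)$. Composing with a projection does not increase a Hilbert–Schmidt norm, so

$$
\|\mathcal T\|\le1,\qquad|\mathcal T|^2\le N,\qquad
\sum_b|\mathcal T(u\odot e_b)|^2\le u^\top P^\perp\Omega P^\perp u\le N^{3/4}|u|^2 .
\tag{8}
$$

**Lemma 10.** *For $y,y'\in\{\pm\}$, the vector $\langle\nabla^2\Xi(z_y),\mathcal TQ(z_{y'})\rangle\in\mathbb R^N$ tends to zero in $L^2$.*

**Proof.** If $y\ne y'$, condition on $z_y$ and use (7).

If $y=y'$, put $Y=\mathcal T^*\nabla^2\Xi$, a symmetric matrix with entries in $\mathbb R^N$. Substituting $z_a=\delta_a+\partial_a$ gives

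$$
\sum_{a,b}(z_az_b-\mathbf 1_{a=b})Y_{ab}
=\sum_{a,b}\delta_a\delta_bY_{ab}+2\sum_a\delta_a\Big(\sum_b\partial_bY_{ab}\Big)+\sum_{a,b}\partial_a\partial_bY_{ab}.
$$

For the first term, apply (G3) twice. Its second moment is at most $C\sum_{j\le2}\mathbb E|\nabla^jY|^2=O(1/N)$.

In the second term, $(\sum_b\partial_bY_{ab})_a$ is a fixed linear image of $\nabla^3\Xi$. By the last bound in (8), this linear map has squared norm at most $N^{3/4}$. Thus (G3) and (7) bound the second moment by $O(N^{-1/4})$.

The third term is $\langle\nabla^4\Xi,\mathcal T\rangle$. The degrees $k\ge6$ contribute a second moment of at most $C|\mathcal T|^2N\omega^{12}=O(1/N)$. Degree four contributes the constant vector

$$
\omega^4\,\mathbb E_0\big[\psi(x)\langle{\rm He}_4(\tilde x),\mathcal T\rangle\big],
$$

where ${\rm He}_4$ is the fourth Hermite tensor. Since $\mathbb E_0\psi\psi^\top\preceq I$, its squared norm is at most $24\omega^8|\mathcal T|^2=O(1/N)$. ∎

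### B.3 Proof of Proposition 7

Put

$$
D=\tfrac{\omega^2}2\big(Q(z_+)-Q(z_-)\big),\qquad D'=P^\perp DP^\perp,\qquad\hat q=\langle D',TD'\rangle .
$$

The covariance of $D$ is $(\omega^4/2)I$. Therefore (6) gives $\mathbb E\hat q\le q(\tau)+o(1)$.

Under $\mathbb P'$, define the certificate

$$
\zeta=y-\zeta_1-\zeta_2,\qquad
\zeta_1=\varrho\,y\varepsilon\,(Pz_y)\cdot g,\qquad
\zeta_2=(1+\varrho^2)\langle TD',Q(g)\rangle .
$$

Its three terms lie in different Hermite degrees in $g$. Also $|Pz_y|^2=O_{\mathbb P}(N^{1/4})$, $\varrho^2=O(N^{-1/2})$ and $|TD'|^2\le\hat q$. Hence

$$
\mathbb E'[\zeta y]=1,\qquad\mathbb E'\zeta^2=1+|TD'|^2+o_{\mathbb P}(1).
\tag{9}
$$

Gaussian integration by parts gives, with errors in Euclidean norm,

$$
\begin{aligned}
\mathbb E'[y\psi]&=\tfrac12\sum_yy\,\Psi(z_y)=\tilde\Gamma D+o_{\mathbb P}(1),\\
\mathbb E'[\zeta_1\psi]&=\tfrac12\sum_yy\,(Pz_y)\cdot\nabla\Psi(z_y)=\tilde\Gamma(PD+DP)+o_{\mathbb P}(1),\\
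\mathbb E'[\zeta_2\psi]&=\frac1{2\sqrt2\,\omega^2}\sum_y\langle TD',\nabla^2\Psi(z_y)\rangle=\tilde\Gamma TD'+o_{\mathbb P}(1).
\end{aligned}
$$

The first error is controlled by (7). The second is at most $\sum_y|Pz_y||\nabla\Xi(z_y)|=O_{\mathbb P}(N^{-3/8})$. The third is controlled by Lemma 10.

Now $D-PD-DP=D'-PDP$, and $|PDP|=O_{\mathbb P}(\omega^2N^{1/4})=o_{\mathbb P}(1)$. It follows that

$$
\mathbb E'[\zeta f]=\Gamma(I-T)D'+(I+\Sigma_0)^{1/2}e,\qquad|e|=o_{\mathbb P}(1).
\tag{10}
$$

Let $w$ attain $\mathcal R_U(y;\tau)$. Then $|w|^2\le1/\tau$ and $w^\top\Sigma_Uw\le1$. Assumption 2(c) therefore bounds both $w^\top\Sigma_0w$ and $\mathbb E_U(y-w\cdot f)^4$. By (5),

$$
\mathbb E'(y-w\cdot f)^2+\tau|w|^2=\mathcal R_U(y;\tau)+o_{\mathbb P}(1).
$$

By (9) and (10),

$$
1=\mathbb E'[\zeta(y-w\cdot f)]+w\cdot\Gamma(I-T)D'+o_{\mathbb P}(1).
$$

Apply Cauchy–Schwarz, together with the identity $T^2+\tau^{-1}(I-T)\Gamma^*\Gamma(I-T)=T$. This gives

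$$
1-o_{\mathbb P}(1)\le\big(1+\hat q+o_{\mathbb P}(1)\big)\big(\mathcal R_U(y;\tau)+o_{\mathbb P}(1)\big).
$$

Thus $\mathcal R_U(y;\tau)\ge(1+\hat q)^{-1}-o_{\mathbb P}(1)$. Both quantities lie in $[0,1]$, so we may take expectations. Jensen's inequality finishes the proof. ∎

## Appendix C. Proof for Arbitrary Features

### C.1 Proof of Proposition 8

Write $\Sigma=\Sigma_U$, $f_i=f(x_i)$, $S=\frac1n\sum_if_if_i^\top$ and $R=(S+t)^{-1}$. Let $R_i$ be the same resolvent with the $i$th summand removed, and put $q_i=f_i^\top R_if_i/n$.

**Step 1: the bulk.** We have $|\operatorname{tr}\Sigma(R-R_i)|\le\|\Sigma\|/t=o(n)$. By Assumption 2(b), $q_i-\operatorname{tr}(\Sigma R)/n\to0$ in $L^1$. The Schur complement formula gives $t(K+t)^{-1}_{ii}=(1+q_i)^{-1}$. By bounded differences, $\operatorname{tr}(K+t)^{-1}/n$ concentrates around its mean $m_n$. Hence

$$
(1+q_1)^{-1}-tm_n\xrightarrow{\ \mathbb P\ }0 .
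\tag{11}
$$

Put $\bar R=t^{-1}(I+m_n\Sigma)^{-1}$. The resolvent identity, (11) and Assumption 2(b) give

$$
\mathbb E\operatorname{tr}(\bar R-R)=\mathbb E\frac{f_1^\top\bar RR_1f_1}{1+q_1}-tm_n\mathbb E\operatorname{tr}(\Sigma\bar RR)=o(n).
$$

Since $t\operatorname{tr}R-N=t\operatorname{tr}(K+t)^{-1}-n$, we obtain

$$
tm_n+c\int\frac{m_nv}{1+m_nv}H(dv)\to1.
$$

The left side is strictly increasing in $m_n$. By (2), $m_n\to m(-t)$, which proves convergence of the ESD.

**Step 2: moments of the prediction error.** Write $\eta_i=\eta(y_i)$ and

$$
Z=t\,\boldsymbol\eta^\top(K+t)^{-1}\boldsymbol\eta=\min_w\Big\{\sum_i(\eta_i-w\cdot f_i)^2+nt|w|^2\Big\}.
$$

Let $\hat w$ be the minimizer, and let $\hat w_1$ be the minimizer without sample 1. Then $|\hat w_1|^2\le1/t$ and $\sum_{i\ge2}(\hat w_1\cdot f_i)^2\le n$.

For $L\ge1/t$, consider all $w$ with $|w|^2\le1/t$ and $w^\top\Sigma w=L$. Assumption 2(c) and Paley–Zygmund give

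$$
\mathbb E\min(|w\cdot f|,\sqrt L)\ge c_0\sqrt L,
$$

with $c_0>0$ independent of $L$. By symmetrization and contraction, the expected supremum of the deviation of the corresponding empirical means is at most $C\sqrt{\operatorname{tr}\Sigma/(nt)}=O(1)$.

Take $L$ to be a large constant. By bounded differences, all these empirical means over $i\ge2$ exceed $2$, outside an exponentially unlikely event. Outside that event $\hat w_1^\top\Sigma\hat w_1<L$, since otherwise shrinking $\hat w_1$ gives a contradiction. In all cases $\hat w_1^\top\Sigma\hat w_1\le CN/t$.

By Assumption 2(c), the error $e'=\eta_1-\hat w_1\cdot f_1$ therefore has bounded fourth moment. Adding sample 1 increases the minimum by at most $e'^2$. Efron–Stein gives $\operatorname{Var}(Z/n)=O(1/n)$.

**Step 3: the mean.** Put $e_i=\eta_i-\hat w\cdot f_i$. The normal equations give

$$
e_1=\frac{e'}{1+q_1},\qquad
\hat w-\hat w_1=\frac{e_1R_1f_1}n,\qquad
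t\hat w=\frac1n\sum_ie_if_i,\qquad
Z=\sum_i\eta_ie_i .
$$

Let $w_*$ attain $\mathcal R=\mathcal R_U(\eta;1/m)$, and put $e_*=\eta_1-w_*\cdot f_1$. Then $|w_*|^2\le m$, $\mathbb Ee_*^2\le1$, $\mathbb E[e_*\eta_1]=\mathcal R$ and $\mathbb E[e_*f_1]=w_*/m$. Using exchangeability, then (11), then independence of $\hat w_1$ from sample 1,

$$
\frac{\mathbb EZ}n-t\,\mathbb E[w_*\cdot\hat w]=\mathbb E[e_*e_1]
=tm\,\mathbb E[e_*e']+o(1)
=tm\mathcal R-t\,\mathbb E[w_*\cdot\hat w_1]+o(1).
$$

Since $\mathbb E|\hat w-\hat w_1|=O(n^{-1/2})$, we conclude that $\mathbb EZ/n=tm\mathcal R+o(1)$. ∎

### C.2 Spectral Measures

Let $\pi_U$ be the spectral measure of $y$ for the operator with kernel $f(x)\cdot f(x')$ on $L^2(\mathbb P_U)$. It is a probability measure on $[0,\infty)$, and

$$
\mathcal R_U(y;\tau)=\int\frac{\tau}{\theta+\tau}\,\pi_U(d\theta),\qquad
m\,\mathcal R_U(y;1/m)=\int\frac m{1+\theta m}\,\pi_U(d\theta).
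\tag{12}
$$

The function $m(z)/(1+\theta m(z))$ preserves the upper half-plane and is asymptotic to $-1/z$. It is therefore the Stieltjes transform of a probability measure $\mu_\theta$, supported on $[0,\infty)$, with $\mu_0=\mu$.

Above $\lambda_+$, the measure $\mu_\theta$ consists of at most one atom, located where $-1/m(\lambda)=\theta$. By [SC95], $-1/m(\lambda)\notin\operatorname{supp}H$ for $\lambda>\lambda_+$. Continuity from $\lambda=\infty$ then forces $\theta>\max\operatorname{supp}H$. By (2), the location and mass of the atom are

$$
\lambda=\theta\Big(1+c\int\frac v{\theta-v}H(dv)\Big),\qquad
\frac1{\theta^2m'(\lambda)}=1-c\int\frac{v^2}{(\theta-v)^2}H(dv).
\tag{13}
$$

### C.3 Proof of Theorem 4

Part (1) follows from Lemma 9 and Proposition 8.

For the other parts, take a subsequence attaining the limsup along which $\mathbb E\pi_U\to\pi$ on $[0,\infty]$. Proposition 7 gives

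$$
\int\frac\theta{\theta+\tau}\,\pi(d\theta)\le\frac{q(\tau)}{1+q(\tau)}\qquad(\tau>0).
$$

First let $\tau\to0$. Then multiply the same inequality by $\tau$ and let $\tau\to\infty$. With $\bar v=\int v\,H(dv)$, monotone convergence yields

$$
\pi((0,\infty])\le\frac s{1+s},\qquad\int\theta\,\pi(d\theta)\le s\bar v .
\tag{14}
$$

In particular, $\pi$ has no mass at infinity.

Proposition 8 holds along every sequence in $\mathcal U_n$, hence uniformly. By (12), the measures $\mathbb E\mathcal A$ converge weakly to $\int\mu_\theta\,\pi(d\theta)$. For closed $\mathcal I$ we get

$$
\limsup\mathbb E\mathcal A(\mathcal I)\le\int\mu_\theta(\mathcal I)\,\pi(d\theta).
$$

Part (3) now follows from $\mu_0=\mu$ and (14).

For part (2), let $\Theta\subset(\bar v,\infty)$ be the set of $\theta$ for which $\mu_\theta$ has an atom above $\lambda_+$. Put $p=\pi(\Theta)$. We may assume $p>0$, which by (14) implies $s\bar v>0$.

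The function $v^2/(\theta-v)^2$ is convex in $v\in[0,\theta)$. So the mass in (13) is at most $1-c\bar v^2/(\theta-\bar v)^2$, which is increasing and concave in $\theta>\bar v$. By (14), the conditional mean of $\theta$ on $\Theta$ is at most $s\bar v/p$. Jensen's inequality gives

$$
\int\mu_\theta((\lambda_+,\infty))\,\pi(d\theta)\le p\Big(1-\frac c{\ell^2}\Big)=\frac{s}{1+\ell}\Big(1-\frac c{\ell^2}\Big),\qquad \ell:=\frac sp-1 .
$$

The first bound in (14) says that $\ell\ge s$. Thus the right side is at most $\mathsf F_c(s)$. ∎

## Appendix D. Proof for Two-Sparse Weights

We discard the padding zeros, so the aspect ratio is $c'$. Replacing $\sigma$ by $-\sigma$ if necessary, assume $a_2>0$.

### D.1 The Population Covariance

Put $\bar x_y=ru_y$. Choose $\mathcal U_n$ so that the following hold uniformly on it.

- The restrictions of $\bar x_y$ to $A_j$ and $B_j$ have squared norms $\alpha+o(1)$ and $\beta+o(1)$, and all their entries are $o(1)$.
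- On each of these sets, $\bar x_+$, $\bar x_-$ and the constant unit vector have pairwise inner products $o(1)$.

The Gaussian representation of $U$ shows that these properties have probability tending to one. Define

$$
v_y=\bigoplus_j\bar x_{y,A_j}\otimes\bar x_{y,B_j},\qquad
E_y=\bigoplus_j\big(\bar x_{y,A_j}\bar x_{y,A_j}^\top\otimes I+I\otimes\bar x_{y,B_j}\bar x_{y,B_j}^\top\big).
$$

Then $|v_y|^2\to2s'$, $v_+\cdot v_-\to0$ and $|\Pi v_y-v_y|\to0$.

**Lemma 11.** *Conditional on the cluster $(y,\varepsilon)$, the map (4) satisfies*

$$
\mathbb Ef=\sqrt\kappa\,v_y+o(1),\qquad
\mathbb Eff^\top=\Pi\big(I+\kappa'E_y+\kappa v_yv_y^\top\big)\Pi+o(1),
$$

*in Euclidean and operator norm. Also $\Sigma_0=\Pi+o(1)$. In each cluster and under $\mathbb P_0$, we have $\|w\cdot f\|_{L^p}\le C_p|w|$ for every fixed $p$. Finally, under $\mathbb P_U$,*

$$
\sup_{|M|^2\le Ln}\mathbb P_U\big(|f^\top Mf-\operatorname{tr}M\Sigma_U|>\epsilon n\big)=o(1/n)
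\tag{15}
$$

*for all fixed $L,\epsilon>0$, and $f$ is admissible.*

**Proof.** Let $\xi,\xi'$ be independent standard Gaussians. Subtract from $V^{-1/2}\sigma((u+u')/\sqrt2)$ its constant and one-variable components, and call the result $\chi(u,u')$. Thus $\mathbb E\chi(u,\xi)=0$ for all $u$. The projection $\Pi$ kills the subtracted terms, so $f=\Pi(\chi(x_a,x_b))_{a,b}$.

Put $\chi_1(u)=\mathbb E[\chi(u,\xi)\xi]$. The addition formula

$$
h_k\big(\tfrac{u+u'}{\sqrt2}\big)=2^{-k/2}\sum_i\binom ki^{1/2}h_i(u)h_{k-i}(u')
$$

gives $\mathbb E\chi(\xi,\xi')^2=1$, $\mathbb E\chi_1(\xi)^2=\kappa'$ and $\mathbb E[\chi(\xi,\xi')\xi\xi']=\sqrt\kappa$.

*First two moments.* In a cluster with mean $\bar x$, the coordinates are independent. Take the Hoeffding decomposition

$$
\chi(x_a,x_b)=e_{ab}+p_{ab}(x_a)+p_{ba}(x_b)+\chi^\circ_{ab}(x_a,x_b).
$$

The density of $\mathcal N(\bar x_b,1)$ relative to $\mathcal N(0,1)$ is $1+\bar x_b\xi+O(\bar x_b^2)$ in $L^2$. Also $\chi$ grows at most quadratically. Hence, uniformly in $a,b$,

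$$
e_{ab}=\bar x_a\bar x_b(\sqrt\kappa+o(1)),\qquad
p_{ab}=\bar x_b\big(\chi_1(x_a)+o_{L^p}(1)\big),\qquad
\mathbb E(\chi^\circ_{ab})^2=1+o(1).
$$

The $\chi^\circ_{ab}$ are orthogonal to one another and to all one-variable terms. The covariance of the terms $p_{ab}$ is block diagonal in $a$, with entries $\bar x_b\bar x_{b'}(\kappa'+o(1))$. The error in each block has norm $o(1)$, because $\sum_b\bar x_b^2=O(1)$. The terms $p_{ba}$ are treated in the same way. This proves the first two formulas.

*Linear forms.* Apply the Marcinkiewicz–Zygmund inequality once to each sum of one-variable terms. Apply it twice to $\sum w_{ab}\chi^\circ_{ab}$, first in $a$ and then in $b$. This gives $\|w\cdot f\|_{L^p}\le C_p|w|$.

Under $\mathbb P_0$, the one-dimensional density ratio is $1+O(\varrho^2)$. The same bounds hold with $O(\varrho^2)$ in place of $|\bar x_a|$. Since $\sqrt N\varrho^4\to0$, we get $\Sigma_0=\Pi+o(1)$.

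*Quadratic forms.* Each input coordinate enters $O(\sqrt n)$ neurons. Thus $\|Df(x)\|\le Cn^{1/4}(1+\max_a|x_a|)$, where the maximum is over the coordinates used. The bound on linear forms gives $\big\||Mf|\big\|_{L^{12}}\le C|M|$. By (G1) and Hölder's inequality, within each cluster,

$$
\|f^\top Mf-\mathbb Ef^\top Mf\|_{L^6}\le Cn^{1/4}\sqrt{\log n}\;|M| .
$$

The matrices $E_y$ and $I-\Pi$ have bounded norm and rank $O(\sqrt n)$. So each cluster's second moment is within $o(\sqrt n)$ of $I$ in Frobenius norm. If $|M|^2\le Ln$, the cluster means of $f^\top Mf$ therefore differ by $o(n)$. This proves Assumption 2(b). Markov's inequality bounds the probability in (15) by $O(n^{-3/2}\log^3n)$. Assumptions 2(a,c) follow from the moment estimates above. ∎

### D.2 The Largest Eigenvalue

The next lemma adapts the barrier method of [BSS12, SV13], with regularizing shifts as in [CT18].

**Lemma 12.** *Let $f_1,\dots,f_n$ be i.i.d. vectors of dimension $(c'+o(1))n$ with second moment $\Sigma$. Suppose that $|\Sigma-I|^2=o(n)$, that $\|w\cdot f_1\|_{L^4}\le C|w|$, and that (15) holds. If $\theta>\max(1,\limsup\|\Sigma\|)$, then*

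$$
\Big\|\frac1n\sum_kf_kf_k^\top\Big\|\le\theta\Big(1+\frac{c'}{\theta-1}\Big)+o_{\mathbb P}(1).
$$

**Proof.** Fix $b>1+c'/(\theta-1)$ and $L>0$. Put $M_0=b(\theta I-\Sigma)$. For some $\epsilon>0$,

$$
\frac1n\operatorname{tr}M_0^{-1}\to\frac{c'}{b(\theta-1)}=1-\frac1b-3\epsilon .
$$

Given $M_{k-1}\succ0$, let $\Delta_k\ge0$ be minimal with $\operatorname{tr}(M_{k-1}+\Delta_k)^{-2}\le Ln$. Define

$$
G_k=(M_{k-1}+\Delta_k+b\Sigma/n)^{-1},\qquad
M_k=G_k^{-1}-\mathbf 1_{\mathcal E_k}f_kf_k^\top/n,
$$

where $\mathcal E_k=\{f_k^\top G_kf_k\le(1-1/b)n\}$. Then $M_k\succ0$ and $|G_k|^2\le Ln$, and $G_k$ is independent of $f_k$.

Sherman–Morrison gives

$$
\operatorname{tr}M_k^{-1}\le\operatorname{tr}G_k+\tfrac bnf_k^\top G_k^2f_k .
$$

Convexity of $M\mapsto\operatorname{tr}M^{-1}$ and minimality of $\Delta_k$ give

$$
\operatorname{tr}G_k+\tfrac bn\operatorname{tr}G_k^2\Sigma\le\operatorname{tr}(M_{k-1}+\Delta_k)^{-1}\le\operatorname{tr}M_{k-1}^{-1}-Ln\Delta_k .
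$$

Summing these inequalities,

$$
\operatorname{tr}M_k^{-1}+Ln\sum_{i\le k}\Delta_i\le\operatorname{tr}M_0^{-1}+\frac bn\sum_{i\le k}\big(f_i^\top G_i^2f_i-\operatorname{tr}G_i^2\Sigma\big).
$$

The last term is a martingale whose increments are bounded in $L^2$. With probability tending to one, it stays below $\epsilon n$.

On that event, $\sum_k\Delta_k\le1/L$. Moreover $\operatorname{tr}G_k\Sigma\le(1-1/b-\epsilon)n$ for all $k$, because $|\operatorname{tr}G_k(\Sigma-I)|\le|G_k||\Sigma-I|=o(n)$. By (15) and a union bound, all the events $\mathcal E_k$ also occur with probability tending to one. In that case,

$$
0\prec M_n=\Big(b\theta+\sum_k\Delta_k\Big)I-\frac1n\sum_kf_kf_k^\top .
$$

Let $L\to\infty$ and $b\downarrow1+c'/(\theta-1)$. ∎

### D.3 Proof of Theorem 5

The matrix $(E_++E_-)/2$ has norm $(\alpha+\beta)/2+o(1)$, and $v_\pm$ are approximate eigenvectors with this eigenvalue. By Lemma 11,

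$$
\Sigma_Uv_y=(1+\ell)v_y+o(1),\qquad\|\Sigma_U\|=1+\ell+o(1).
$$

The compression of $\Sigma_U$ to $\{v_+,v_-\}^\perp$ has norm at most $1+\ell-\kappa s'+o(1)$. The limiting population law is $H=\delta_1$.

For $\eta=\eta(y)$, we have $\mathbb E_U[\eta f]=\frac{\sqrt\kappa}2\sum_y\eta(y)v_y+o(1)$. Therefore

$$
\mathcal R_U(\eta;\tau)\to\mathbb E\eta^2\Big(1-\frac{\kappa s'}{1+\ell+\tau}\Big).
$$

Put $p=\kappa s'/(1+\ell)$. By Proposition 8, the spectral measure of $\boldsymbol\eta/\sqrt n$ for $K$ converges in probability to

$$
\mathbb E\eta^2\,\big((1-p)\mu+p\,\mu_{1+\ell}\big).
$$

Since $\ell>\sqrt{c'}$, (13) shows that this measure has an isolated atom at $\lambda_*=(1+\ell)(1+c'/\ell)$, of mass $\mathbb E\eta^2\,p(1-c'/\ell^2)$.

This mass is a positive definite quadratic form on the two-dimensional space of functions $\eta$. By polarization, every neighborhood of $\lambda_*$ contains at least two eigenvalues of $K$ with probability tending to one.

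Lemma 12, with $\theta\downarrow1+\ell$, gives $\lambda_1(K)\le\lambda_*+o_{\mathbb P}(1)$. Next choose $\ell'$ with $\max(\ell-\kappa s',\sqrt{c'})<\ell'<\ell$. Apply Lemma 12, with $\theta=1+\ell'$, to the features projected onto $\{v_+,v_-\}^\perp$. By interlacing,

$$
\lambda_3(K)\le(1+\ell')(1+c'/\ell')+o_{\mathbb P}(1),
$$

and the constant on the right is smaller than $\lambda_*$. This proves part (1).

The atom at $\lambda_*$ is thus carried by exactly the top two eigenvectors. Taking $\eta=y$ proves part (2). ∎

## Appendix E. Proof of Proposition 3

Let $L$ be the Lipschitz constant of $f$. If $N\asymp d$, then $L=O(1)$ and $r=O(d^{1/4})$. If $N\asymp d^2$, then $L=O(\sqrt d)$ and $r=O(1)$. In both cases $L(1+r)=o(\sqrt N)$, and each coordinate of $f$ is $O(1)$-Lipschitz.

For Gaussian weights, let $w_a$ be the rows of $W/\sqrt d$. Since $\sigma$ is centered, with probability tending to one,

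$$
|\mathbb E_0f|^2\le C\sum_a(|w_a|-1)^2+CN\varrho^4=O(N/d).
$$

Thus in all the examples, each cluster has feature mean of norm $o(\sqrt N)$ and covariance at most $L^2I$. Together with the coordinatewise Lipschitz bound, this gives the moment and norm bounds in Assumption 2(a).

For $\|M\|\le1$, the Poincaré inequality bounds the within-cluster variance of $f^\top Mf$ by $CL^2N$. Its cluster means differ by $O(Lr\sqrt N)$. This proves Assumption 2(b).

Suppose $N\asymp d$. Then $\|\Sigma_0\|=O(1)$, and (G1) bounds the $L^4$ fluctuation of $w\cdot f$ in each cluster by $C|w|$. Each squared cluster mean of $w\cdot f$ is at most $4w^\top\Sigma_Uw$. Assumption 2(c) follows.

Suppose $N\asymp d^2$. We use two facts about $N$ independent uniform unit vectors. Their normalized degree-three Gegenbauer matrix is $I+o_{\mathbb P}(1)$ in operator norm [GMMM21]. The entrywise square of their Gram matrix has Marchenko–Pastur subsequential limits [LY22].

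The first fact, the decomposition $u^3=(u^3-\frac{3u}{d+2})+\frac{3u}{d+2}$, and the bound $\|(w_a\cdot w_b)\|=O(d)$ give $\|((w_a\cdot w_b)^3)\|=O(1)$. As $\sigma'''$ is bounded, $|\nabla^3(w\cdot f)|\le C|w|$.

In each cluster, three applications of (G1) bound the part of $w\cdot f$ of Hermite degree at least three by $C|w|$ in $L^4$. Hypercontractivity controls the remaining quadratic polynomial. This proves the fourth-moment bound in Assumption 2(c). The bound on $w^\top\Sigma_0w$ follows by Cauchy–Schwarz, because

$$
1+\chi^2\big(\mathbb P_0\,\|\,\mathcal N(ru_+,I)\big)=(1-\varrho^4)^{-d/2}e^{r^2/(1-\varrho^2)}=O(1).
$$

Finally, decompose $\Sigma_0$ by Hermite degree. Degrees zero and one have total rank at most $d+1=o(N)$. Degree two is $((w_a\cdot w_b)^2)$ multiplied on both sides by a bounded diagonal matrix. The higher degrees have bounded norm. By the second fact, every limiting ESD of $\Sigma_0$ is compactly supported. ∎
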